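# A Second-Order Instance-Optimal PAC-Bayes-Empirical-Bernstein Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the PAC-Bayes-Empirical-Bernstein inequality of Tolstikhin and Seldin (2013). For each learning problem there is a smallest valid bound on the generalization gap that is nondecreasing in the empirical loss, the empirical variance, and the divergence KL of the posterior from the prior. This bound depends on the unknown data distribution. We give a fully empirical inequality that approaches it for every prior and every distribution. At interior points where the KL constraint binds, the excess is $O\big((\mathrm{KL}/n)^{3/2}+\sqrt{\ln(n/\delta)/n}\big)$. Thus both the $\sqrt{\mathrm{KL}/n}$ term and the $\mathrm{KL}/n$ term take the best values that the problem allows. The inequality also contains a closed-form bound with the optimal worst-case constants $\sqrt2$ and $1$. Examples show a gain polynomial in $n$ over the original inequality and over the coin-betting bound of Jang et al. (2023).

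## 1 Introduction

PAC-Bayesian inequalities [2–4] certify the expected loss of a randomized predictor on the sample that was used to choose it. Tolstikhin and Seldin [1] made these certificates sensitive to the empirical variance. They combined the PAC-Bayes-Bernstein inequality [5] with a PAC-Bayesian version of the variance bound of Maurer and Pontil [6]. Later refinements include the un-expected Bernstein inequality [7], the split-kl inequality [8], and the coin-betting inequality [9], which implies bounds of both kl and empirical Bernstein type. Kuzborskij et al. [10] replaced KL by another divergence.

These inequalities charge for divergence at a rate fixed in advance. That rate is appropriate when the posterior selects among many equally good hypotheses with independent errors. It can be far too high when hypotheses are correlated, or when most of them are clearly bad. Localized priors [11], local Rademacher complexities [12, 13], and chaining [14] capture such effects, generally up to constant factors. Closest to our approach, Kakade et al. [15] and Yang et al. [16] apply Rademacher and shifted Rademacher processes to KL balls. They lose constants in symmetrization and then bound the process by its worst case.

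In this work we learn the price of divergence from the sample. Our benchmark is the largest gap actually attained by a posterior with given limits on its empirical loss, empirical variance, and divergence. We bound this quantity from above with high probability, and we show that the bound is accurate to second order.

The inequality is derived in two steps. First, we prove a joint exponential moment inequality for the sample mean and variance, which gives the optimal worst-case constants. Second, we multiply the losses by random weights and compute a log-partition function of the prior. It matches its unobservable counterpart from both sides, and convex duality turns this match into optimality.

Several ingredients come from earlier work. Our weights extend Mammen's two-point law [17] to nonzero means. Deng and Zhang [18] used third-moment matching to bootstrap high-dimensional maxima. Chatterjee [19] applied Lindeberg's replacement method to log-partition functions. Tropp [20] used that method for a one-sided comparison, with leading constant one, between an independent sum and a Gaussian model with the true covariance.

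Section 2 gives definitions and background, Section 3 the results, and Section 4 their proofs. Section 5 contains examples and Section 6 concludes. Two lemmas are proved in the appendices.

## 2 Problem Setting and Background

### 2.1 Notations and Definitions

The sample $S$ consists of i.i.d. examples $Z_i=(X_i,Y_i)\sim\mathcal D$, $i=1,\dots,n$. We take $n\ge8$ even; otherwise discard one example. The loss $\ell_h(Z)\in[0,1]$ of $h\in\mathcal H$ is jointly measurable. Its mean and variance are $L(h)$ and $\mathbb V(h)$, and their empirical versions are

$$L_n(h)=\frac1n\sum_i\ell_h(Z_i),\qquad \mathbb V_n(h)=\frac1{n(n-1)}\sum_{i<i'}\big(\ell_h(Z_i)-\ell_h(Z_{i'})\big)^2\le\frac12 .$$

Here $\mathbb V_n$ is the usual unbiased sample variance. Fix $\delta\in(0,1)$ and a prior $\pi$ independent of $S$. For a posterior $\rho$, let $L(G_\rho)=\mathbb E_\rho[L(h)]$ and $L_n(G_\rho)=\mathbb E_\rho[L_n(h)]$. We abbreviate

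$$\Delta(\rho)=L(G_\rho)-L_n(G_\rho),\quad l_\rho=L_n(G_\rho),\quad v_\rho=\mathbb E_\rho[\mathbb V_n(h)],\quad k_\rho=\mathrm{KL}(\rho\|\pi),$$

and consider only posteriors with $k_\rho<\infty$. For $j=1,\dots,n/2$, put

$$P_j(h)=\ell_h(Z_{2j-1})+\ell_h(Z_{2j}),\qquad D_j(h)=\ell_h(Z_{2j-1})-\ell_h(Z_{2j}).$$

### 2.2 PAC-Bayes-kl bound

Let kl denote the relative entropy between Bernoulli distributions.

**Theorem 1** ([3, 4]). *With probability at least $1-\delta$, for all $\rho$,*

$$2\Delta(\rho)^2\le \mathrm{kl}\big(L_n(G_\rho)\|L(G_\rho)\big)\le\frac{k_\rho+\ln(2\sqrt n/\delta)}n .$$

### 2.3 PAC-Bayes-Empirical-Bernstein bound

**Theorem 2** ([1, Theorem 4]). *Let $c_1,c_2>1$ and $K_i=k_\rho+\ln(2\nu_i/\delta)$, where $\nu_1,\nu_2=O(\ln n)$ are the grid sizes defined in [1]. Put*

$$\bar V=\min\left\{\frac14,\ v_\rho+(1+c_2)\sqrt{\frac{v_\rho K_2}{2(n-1)}}+\frac{2c_2K_2}{n-1}\right\}.$$

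*With probability at least $1-\delta$, all $\rho$ with $K_1\le(e-2)n\bar V$ satisfy*

$$\Delta(\rho)\le(1+c_1)\sqrt{(e-2)\bar VK_1/n},\tag{1}$$

*and all other $\rho$ satisfy $\Delta(\rho)\le2K_1/n$.*

The coefficient of $\sqrt{v_\rho K_1/n}$ in (1) is at least $2\sqrt{e-2}\approx1.70$. At zero variance the bound is about $2.4K_1/n$ or more. Jang et al. [9, Proposition 4] give the two-sided, time-uniform bound

$$|\Delta(\rho)|\le\frac{\sqrt{2v_\rho K/n}+2K/n}{(1-2K/n)_+},\qquad K=k_\rho+\ln\frac{\sqrt n}\delta+O(1).\tag{2}$$

### 2.4 The best bound for a given problem

Define

$$\Gamma(l,v,k)=\sup\{\Delta(\rho):\ l_\rho\le l,\ v_\rho\le v,\ k_\rho\le k\},$$

with $\sup\emptyset=-\infty$. This random function is nondecreasing in each argument. It is concave, because $k_\rho$ is convex in $\rho$ and the other quantities are linear.

Suppose that $\Delta(\rho)\le g(l_\rho,v_\rho,k_\rho)$ for all $\rho$, with $g$ nondecreasing in each argument. Then $g\ge\Gamma$. This is true even if $g$ was chosen with knowledge of $\mathcal D$, $\pi$, and $S$. Hence $\Gamma$ is the best inequality of this form.

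## 3 Main Results

Theorem 3 settles the worst-case constants. Theorem 4 is the new inequality. Theorem 5 and Corollary 6 show how close it is to $\Gamma$.

### 3.1 Bound with optimal worst-case constants

Let $\psi(\lambda)=-\lambda-\ln(1-\lambda)$. This function appears in [21] and [7], where it multiplies a sum of squared increments. We show that the sample variance can be used with the same coefficient.

**Theorem 3.** *For every $h$ and $\lambda\in(0,1)$,*

$$\mathbb E\exp\big\{n\lambda(L(h)-L_n(h))-n\psi(\lambda)\mathbb V_n(h)\big\}\le1.\tag{3}$$

*Let $c_1>1$, $\nu=\lceil\ln n/(2\ln c_1)\rceil+1$, and $K=k_\rho+\ln(\nu/\delta)$. With probability at least $1-\delta$, for all $\rho$,*

$$\Delta(\rho)\le\frac{c_1+c_1^{-1}}2\sqrt{\frac{2v_\rho K}n}+\Big(1+\frac1{\sqrt n}\Big)\frac Kn .\tag{4}$$

The limiting constants cannot be lowered, even for one hypothesis with Bernoulli($p$) loss and $\ln\ln n\ll\ln(1/\delta)\ll n$. Moderate deviations force $\sqrt2$. The all-zero sample, of probability $(1-p)^n$, forces $1$.

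Compared with (2), the bound asymptotically halves the linear term and removes the denominator. To compare it with (1), identify $K$, $K_1$, and $K_2$, which differ only in their $O(\ln\ln n)$ terms. Squaring and comparing term by term shows that (4) is smaller whenever $\bar V<1/4$, that is, whenever (1) uses the empirical variance at all.

### 3.2 Instance-adaptive PAC-Bayes-Empirical-Bernstein bound

For $\omega\in[0,1]$, the equation $(1+\omega)z^2=z+1$ has one negative root and one root that is at least $1$. Let $M_\omega$ be the law on these roots with mean $\omega$. For $\zeta\sim M_\omega$, the equation gives

$$\mathbb E\zeta=\omega,\qquad\mathbb E\zeta^2=\mathbb E\zeta^3=1 .$$

The law $M_0$ is Mammen's, and $M_1$ is the point mass at $1$.

Let $\mathcal P$ be the set of triples $(w,a,s)\in[0,1)\times[0,\frac1{20}]\times[\frac{20}n,4]$ for which $nw$, $na$, and $n^2s$ are integers. Then $|\mathcal P|\le n^4$. For each triple put

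$$\eta=\frac1{sn}\le\frac1{20},\qquad\varepsilon=30(\eta^2+a^2),\qquad r=1+\varepsilon\le1.15 .$$

With independent weights $\zeta_j\sim M_{w/r}$, define

$$R_n(w,a,s)=s\,\mathbb E_\zeta\ln\mathbb E_\pi\exp\Big\{-\eta\sum_{j=1}^{n/2}\big(r\zeta_jP_j(h)+a\zeta_j^2D_j(h)^2\big)\Big\}.$$

Finally, put $x=\ln(n^5/\delta)$ and

$$\widehat\Gamma(l,v,k)=\min_{(w,a,s)\in\mathcal P}\frac{wl+av+sk+R_n(w,a,s)+3\sqrt{x/n}}{1-w}.\tag{5}$$

**Theorem 4.** *Let $B(\rho)$ be the right-hand side of (4) with $\delta/2$ in place of $\delta$. With probability at least $1-\delta$, for all $\rho$,*

$$L(G_\rho)\le L_n(G_\rho)+\min\big\{B(\rho),\ \widehat\Gamma(l_\rho,v_\rho,k_\rho)\big\}.$$

*On the same event, $\Gamma\le\widehat\Gamma$ everywhere.*

The right-hand side is determined by the sample, the prior, and the posterior. For a fixed triple, the bound on $L(G_\rho)$ given by (5) is minimized by $d\rho/d\pi\propto\exp\{-(L_n+a\mathbb V_n)/s\}$. Minimizing $l_\rho+\widehat\Gamma$ over all posteriors therefore reduces to a finite search over variance-penalized Gibbs distributions.

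### 3.3 Instance optimality

**Theorem 5.** *For every $\mathcal D$ and $\pi$, the following holds with probability at least $1-\delta$. Let $l,v\ge0$ and $1\le k\le n$ be any point at which $\Gamma$ is finite and has a supergradient $(u,\alpha,\sigma)$. For every $t$ with $\max\{\alpha,1/n\}\le t\le1/(26\sqrt{1+u})$, at this point*

$$\widehat\Gamma\le\Gamma+\frac43(1+u)\left[160t^2|\Gamma|+k\Big(\frac1{tn}-\frac\sigma{1+u}\Big)_++7\sqrt{\frac xn}\right].\tag{6}$$

The slopes can be eliminated by a margin condition. Write $\kappa=k/n$. For $\theta\in(0,1]$, call $(l,v,k)$ *$\theta$-interior* if some posterior satisfies

$$l_\rho\le l-\theta\sqrt\kappa,\qquad v_\rho\le v-\theta,\qquad k_\rho\le k .$$

**Corollary 6.** *There are constants $c_\theta,C_\theta>0$, depending only on $\theta$, such that for every $\mathcal D$ and $\pi$, with probability at least $1-2\delta$, every $\theta$-interior point with $x\le k\le c_\theta n$ satisfies*

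$$\widehat\Gamma\le\Gamma+C_\theta\big(|\Gamma|^{1/3}\kappa^{2/3}+\kappa+\sqrt{x/n}\big).\tag{7}$$

*If the KL constraint also binds, in the sense that $\Gamma(l,v,2k)\ge\Gamma(l,v,k)+\theta\sqrt\kappa$, then*

$$\widehat\Gamma\le\Gamma+C_\theta\big(\kappa^{3/2}+\sqrt{x/n}\big).\tag{8}$$

By (7), $\widehat\Gamma=(1+o(1))\Gamma$ whenever $\Gamma\gg\kappa+\sqrt{x/n}$, however small $\Gamma$ is relative to $\sqrt{v\kappa}$. When $\sqrt{nx}\ll k\ll n$, the remainder in (8) is $o(k/n)$. No valid inequality of the form in Section 2.4 can then improve even the second-order term.

Arbitrary posteriors are covered after a small enlargement. The point $(l_\rho+\theta\sqrt\kappa,\ v_\rho+\theta,\ k)$ is $\theta$-interior for every $k\ge k_\rho$. Let $\Gamma'$ be the value of $\Gamma$ there. For $x\le k\le c_\theta n$, monotonicity and (7) give

$$\widehat\Gamma(l_\rho,v_\rho,k_\rho)\le\Gamma'+C_\theta\big(|\Gamma'|^{1/3}\kappa^{2/3}+\kappa+\sqrt{x/n}\big).\tag{9}$$

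## 4 Proofs

We use three standard facts.

- **Donsker–Varadhan formula.** For bounded $f$, $\ln\mathbb E_\pi e^f=\sup_\rho\{\mathbb E_\rho f-k_\rho\}$.
- **Hoeffding's averaging [22].** The average of $\frac1n\sum_jD_j^2$ over all permutations of the sample is $\mathbb V_n$.
- **McDiarmid's inequality [23].** If changing one example changes a statistic by at most $b/n$, the statistic exceeds its mean by more than $b\sqrt{x/(2n)}$ with probability at most $e^{-x}$.

Put $U_j=2L-P_j$, so that $\sum_jU_j=n(L-L_n)$. The first lemma is proved in Appendix A.

**Lemma 1.** *For every $h$ and $\lambda\in(0,1)$, $\ \mathbb E\exp\{\lambda U_1(h)-\psi(\lambda)D_1(h)^2\}\le1$.*

*Proof of Theorem 3.* Multiply Lemma 1 over the independent pairs. Averaging the exponent over permutations and applying Jensen's inequality gives (3).

Set $\lambda=\tau/(1+\tau)$. Then $\psi(\lambda)/\lambda\le\lambda/(2(1-\lambda))=\tau/2$. Integrate (3) against $\pi$, apply Markov's inequality and the Donsker–Varadhan formula, and take a union bound over $\tau_i=c_1^{2i}/\sqrt n$, $0\le i<\nu$. With probability at least $1-\delta$, for all $i$ and $\rho$,

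$$\Delta(\rho)\le\frac{\tau_iv_\rho}2+\frac K{\tau_in}+\frac Kn .$$

Let $\tau^*=\sqrt{2K/(nv_\rho)}$. Since $K\ge\ln2$ and $v_\rho\le1/2$, we have $\tau^*\ge\tau_0$. If $\tau^*\le\tau_{\nu-1}$, some ratio $\tau_i/\tau^*$ lies in $[c_1^{-1},c_1]$, and (4) follows. Otherwise use $\tau_{\nu-1}\ge\sqrt n$. The first term is then at most $\frac12\sqrt{2v_\rho K/n}$ and the second is at most $K/n^{3/2}$. ∎

Now fix $(w,a,s)\in\mathcal P$. For bounded $f:\mathcal H\to\mathbb R$, let

$$F(f)=s\ln\mathbb E_\pi e^{(f/n-wL-a\mathbb V)/s}=\sup_\rho\big\{\mathbb E_\rho[f/n-wL-a\mathbb V]-sk_\rho\big\}.$$

This functional is convex and $1/n$-Lipschitz in the supremum norm. Put

$$T_j(h)=(\ell_h(Z_{2j-1})-L(h))^2+(\ell_h(Z_{2j})-L(h))^2.$$

For $W\in\{D^2,T\}$ and independent $\zeta_j\sim M_\omega$, define

$$\Phi(c,\omega,W)=\mathbb E\,F\Big(\sum_j\big[c\zeta_jU_j-a\zeta_j^2(W_j-2\mathbb V)\big]\Big).$$

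The key lemma, proved in Appendix B, says that increasing $c$ by $\varepsilon$ pays for any change of $\omega$ and $W$. Second-order accuracy comes from $\varepsilon$ being quadratic in $\eta$ and $a$.

**Lemma 2.** *If $c\ge1$ and $c+\varepsilon\le c'\le5/4$, then $\Phi(c,\omega,W)\le\Phi(c',\omega',W')$ for all $\omega,\omega'\in[0,1]$ and $W,W'\in\{D^2,T\}$.*

We use it to compare $R_n$ with the unobservable quantity

$$\Psi_c=\sup_\rho\{c\Delta(\rho)-wL(G_\rho)-av_\rho-sk_\rho\}.$$

**Lemma 3.** *(i) With probability at least $1-e^{-x}$, $\ \Psi_1\le R_n+3\sqrt{x/n}$.*

*(ii) With probability at least $1-ne^{-x}$, $\ R_n\le\Psi_c+3\sqrt{x/n}$ for all $c\in[1+2\varepsilon,5/4]$.*

*Proof.* Let $f$ be the sum inside $\Phi(r,w/r,D^2)$. Then

$$f-nwL-na\mathbb V=-\sum_j\big(r\zeta_jP_j+a\zeta_j^2D_j^2\big)+2L\sum_j(r\zeta_j-w)+2a\mathbb V\sum_j(\zeta_j^2-1).$$

Write $2L=1+(2L-1)$. The part that is constant in $h$ has mean zero and does not affect $\mathbb EF$. For the rest, use $|2L-1|\le1$, $\mathbb V\le1/4$, $\operatorname{Var}\zeta\le1$, and $\operatorname{Var}(\zeta^2)=\operatorname{Var}\zeta/(1+w/r)^2\le1$. We obtain

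$$|\mathbb ER_n-\Phi(r,w/r,D^2)|\le\frac{(r+a/2)\sqrt{n/2}}n\le\frac1{\sqrt n}.\tag{10}$$

Hoeffding's averaging and convexity give $\mathbb E\Psi_1\le\Phi(1,1,D^2)$. Lemma 2 and (10) then give

$$\mathbb E\Psi_1\le\mathbb ER_n+n^{-1/2}.$$

In the other direction, $\frac1n\sum_jT_j\ge\frac{n-1}n\mathbb V_n\ge\mathbb V_n-\frac1{2n}$. Hence, for $c\in[1+2\varepsilon,5/4]$,

$$\mathbb ER_n-n^{-1/2}\le\Phi(c,1,T)\le\mathbb E\Psi_c+\frac a{2n}.$$

Changing one example changes $\Psi_c$ by at most $(c+a)/n$. It changes $R_n$ by at most $\mathbb E(r|\zeta|+a\zeta^2)/n\le(r+a)/n$. McDiarmid's inequality therefore applies to $\pm(\Psi_c-R_n)$ with $b=2.5$, giving deviations of at most $1.77\sqrt{x/n}$. Since $x\ge10$, this proves (i).

For (ii), take a union bound over the at most $n$ values $1+2\varepsilon+i/n$ in the interval. As $\Psi_c$ is $1$-Lipschitz in $c$, the remaining values cost another $1/n$. The total is below $3\sqrt{x/n}$. ∎

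*Proof of Theorem 4.* Lemma 3(i) holds for all triples outside an event of probability $n^4e^{-x}\le\delta/2$. Substituting $L(G_\rho)=l_\rho+\Delta(\rho)$ gives

$$(1-w)\Delta(\rho)\le wl_\rho+av_\rho+sk_\rho+R_n+3\sqrt{x/n}.$$

Divide by $1-w$, minimize over $\mathcal P$, and intersect with the event of Theorem 3 at level $\delta/2$. The last claim holds because $\widehat\Gamma$ is nondecreasing. ∎

*Proof of Theorem 5.* Lemma 3(ii) holds for all triples with probability at least $1-n^5e^{-x}=1-\delta$. Work on this event. Monotonicity gives $u,\alpha,\sigma\ge0$, and every $\rho$ satisfies

$$\Delta(\rho)\le\Gamma+u(l_\rho-l)+\alpha(v_\rho-v)+\sigma(k_\rho-k).\tag{11}$$

Taking $\rho=\pi$ shows that $\sigma\le\sigma k\le3(1+u)$. Set

$$c=1+160t^2,\qquad(w_0,a_0,s_0)=\frac c{1+u}(u,\alpha,\sigma).$$

The upper limit on $t$ gives $(c-1)(1+u)\le1/4$. Hence $c\le5/4$ and

$$1-w_0=\frac{1-(c-1)u}{1+u}\ge\frac3{4(1+u)}.\tag{12}$$

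Round $w_0$ and $a_0$ down to multiples $w,a$ of $1/n$. Round $\max\{s_0,1/(tn)\}$ up to a multiple $s$ of $1/n^2$. Then $a\le5t/4\le1/20$, $\eta\le t$, and $s\le4$, so $(w,a,s)\in\mathcal P$. Moreover,

$$2\varepsilon\le60\big(1+\tfrac{25}{16}\big)t^2\le c-1,$$

so Lemma 3(ii) applies to this $c$.

Multiplying (11) by $c-w_0=c/(1+u)$ yields

$$c\Delta(\rho)-w_0L(G_\rho)-a_0v_\rho-s_0k_\rho\le(c-w_0)\Gamma-w_0l-a_0v-s_0k.$$

Thus $\Psi_c$ exceeds the right-hand side by at most $2/n$. The numerator in (5) is consequently at most

$$(c-w_0)\Gamma+(s-s_0)k+\frac2n+6\sqrt{\frac xn}.$$

Here

$$(c-w_0)\Gamma\le(1-w)\Gamma+160t^2|\Gamma|+\frac1n,\qquad(s-s_0)k\le k\Big(\frac1{tn}-\frac\sigma{1+u}\Big)_++\frac1n .$$

Use $4/n\le\sqrt{x/n}$, divide by $1-w\ge1-w_0$, and apply (12). ∎

*Proof of Corollary 6.* Intersect the events of Theorems 1 and 5. Since $k\ge x$, every posterior with $k_\rho\le k$ has $|\Delta(\rho)|\le\sqrt\kappa$. In particular, $|\Gamma|\le\sqrt\kappa$.

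Let $\rho$ witness that the point is $\theta$-interior. Mixing $\rho$ with a little of $\pi$ makes all three constraints strict. The point therefore lies in the interior of the domain of $\Gamma$, and a supergradient exists. Inequality (11) at $\rho$ gives $u\theta\sqrt\kappa+\alpha\theta\le2\sqrt\kappa$. Hence

$$1+u\le3/\theta,\qquad\alpha\le2\sqrt\kappa/\theta .$$

Put $t_1=3\sqrt\kappa/\theta^2$, $t_2=\sqrt\theta/46$, and $c_\theta=\theta^5/138^2$. Then $t_1\le t_2$, and every $t\in[t_1,t_2]$ is allowed in Theorem 5.

The first two terms in the bracket of (6) sum to at most $160t^2|\Gamma|+\kappa/t$. Choose the point of $[t_1,t_2]$ closest to $(\kappa/|\Gamma|)^{1/3}$, taking $t_2$ if $\Gamma=0$. The sum is then at most

$$161\max\big\{|\Gamma|^{1/3}\kappa^{2/3},\ \kappa/t_2,\ t_1^2|\Gamma|\big\},$$

which proves (7).

Under the additional hypothesis, the supergradient inequality gives $\sigma k\ge\theta\sqrt\kappa$. Therefore $\sigma/(1+u)\ge1/(t_1n)$. At $t=t_1$ the middle term of (6) vanishes, and $t_1^2|\Gamma|\le9\kappa^{3/2}/\theta^4$. This proves (8). ∎

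## 5 Examples

In this section $\delta$ is fixed, and the estimates hold with probability $1-O(\delta)$ for large $n$.

### 5.1 Linear regression

The experiments of [1] use the absolute loss, inputs in the unit ball of $\mathbb R^d$, and linear predictors of norm at most $1/2$. Their posteriors have $k_\rho\asymp d$. If the variance stays bounded away from zero, (1) and (2) have order $\sqrt{d/n}$.

For this class the standard Rademacher bound gives $\sup_h|L(h)-L_n(h)|=O(n^{-1/2})$ in every dimension [15]. For $\ln n\ll d\ll n$, inequality (9) therefore gives

$$\widehat\Gamma=O\big(\sqrt{\ln n/n}+d/n\big).$$

The dimension has left the square-root term.

### 5.2 Correlated good hypotheses and many bad ones

Take the zero-one loss and the uniform prior on $\mathcal H_1\cup\mathcal H_2$, where each part has $\lceil e^{\sqrt n}\rceil$ elements. Let $\mathcal H_1$ consist of threshold classifiers whose smallest expected loss is $1/4$. Let the losses of the members of $\mathcal H_2$ be independent fair coins. Let $\rho$ be the point mass at an empirical risk minimizer, so that $\kappa\asymp n^{-1/2}$.

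Theorems 1 and 2 give gaps of order $n^{-1/4}$. So does the unrelaxed coin-betting bound [9], which reduces to a kl bound for binary losses and a point mass. Uniform convergence over $\mathcal H$ also has order $n^{-1/4}$.

Deviations are uniformly $O(\sqrt{\ln n/n})$ on $\mathcal H_1$ and $O(n^{-1/4})$ on $\mathcal H_2$. A posterior with empirical loss at most $l_\rho+\sqrt\kappa$ must put mass $O(n^{-1/4})$ on $\mathcal H_2$. Its gap is thus $O(\sqrt{\ln n/n})$ in absolute value. By (9) with $\theta=1$, Theorem 4 certifies a gap of $O(\sqrt{\ln n/n})$.

### 5.3 The second-order term

Let $X$ be uniform on $n^4$ points, let $Y\in\{0,1\}$ be an independent fair coin, and put $\ell_h(X,Y)=(Y+h(X))/2$. Under $\pi$, let the values of $h$ be independent Bernoulli($1/4$) variables. Take $\sqrt{n\ln n}\ll k\ll n$.

The sampled inputs are distinct with high probability. Moving the expected average of $h$ over them to $q$ then costs divergence at least $n\,\mathrm{kl}(q\|1/4)$, with equality for a product posterior. By Pinsker's inequality, the expected average over all inputs moves by at most $1/n$. Solving $\mathrm{kl}(q\|1/4)=\kappa$ gives

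$$\Gamma(1,1,k)=\sqrt{\frac{3\kappa}{32}}-\frac\kappa{12}+O\big(\kappa^{3/2}+n^{-1/2}\big).$$

Both conditions of Corollary 6 hold with $\theta=1/10$. Hence

$$\widehat\Gamma(1,1,k)=\sqrt{3\kappa/32}-\kappa/12+o(\kappa).$$

The empirical variance is close to $7/64$, so even the optimal worst-case formula has leading term $\sqrt{7\kappa/32}$. Theorem 4 recovers the smaller leading constant and the negative second-order term from the data.

## 6 Conclusions and future work

We obtained a PAC-Bayes-Empirical-Bernstein inequality with optimal worst-case constants that adapts to each learning problem. Under the conditions of Corollary 6, it matches the best nondecreasing bound in the empirical loss, the empirical variance, and KL to second order.

The result has limits. Bounds that use other information about the posterior, such as the implicit bound of [9] or the divergence of [10], lie outside our benchmark, and we do not claim to dominate them on every sample. The remainder $\sqrt{x/n}$ does not shrink with the variance, so rates faster than this are guaranteed only through Theorem 3. The numerical constants in (5) and (6) are not optimized. Finally, $R_n$ involves log-partition functions that may be expensive to evaluate. Computable upper bounds on $R_n$ for large models are a natural next step.

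## References

[1] I. Tolstikhin and Y. Seldin. PAC-Bayes-Empirical-Bernstein inequality. *NIPS*, 2013.

[2] D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 1999.

[3] M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *JMLR*, 2002.

[4] A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

[5] Y. Seldin, F. Laviolette, N. Cesa-Bianchi, J. Shawe-Taylor, and P. Auer. PAC-Bayesian inequalities for martingales. *IEEE Trans. Inf. Theory*, 2012.

[6] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

[7] Z. Mhammedi, P. Grünwald, and B. Guedj. PAC-Bayes un-expected Bernstein inequality. *NeurIPS*, 2019.

[8] Y.-S. Wu and Y. Seldin. Split-kl and PAC-Bayes-split-kl inequalities for ternary random variables. *NeurIPS*, 2022.

[9] K. Jang, K.-S. Jun, I. Kuzborskij, and F. Orabona. Tighter PAC-Bayes bounds through coin-betting. *COLT*, 2023.

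[10] I. Kuzborskij, K.-S. Jun, Y. Wu, K. Jang, and F. Orabona. Better-than-KL PAC-Bayes bounds. *COLT*, 2024.

[11] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

[12] P. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 2005.

[13] V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.*, 2006.

[14] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.

[15] S. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. *NIPS*, 2008.

[16] J. Yang, S. Sun, and D. Roy. Fast-rate PAC-Bayes generalization bounds via shifted Rademacher processes. *NeurIPS*, 2019.

[17] E. Mammen. Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.*, 1993.

[18] H. Deng and C.-H. Zhang. Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. *Ann. Statist.*, 2020.

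[19] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

[20] J. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365, 2026.

[21] X. Fan, I. Grama, and Q. Liu. Exponential inequalities for martingales with applications. *Electron. J. Probab.*, 2015.

[22] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[23] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

## A Proof of Lemma 1

Let $Q$ be the law of the loss, $L$ its mean, and $g$ a standard Gaussian variable. Since $e^{-\psi d^2}=\mathbb E_ge^{i\sqrt{2\psi}\,gd}$, the expectation in the lemma equals

$$e^{2\lambda L}\,\mathbb E_g\left|\int e^{(-\lambda+i\sqrt{2\psi(\lambda)}\,g)y}\,dQ(y)\right|^2 .$$

For fixed $L$ this is convex in $Q$. Every law on $[0,1]$ with mean $L$ is a mixture of laws with mean $L$ supported on at most two points. It therefore suffices to treat a loss $y_0+d\beta$, where $\beta$ is Bernoulli($p$) and $0\le d\le1$.

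The function $\psi(\lambda)/\lambda^2$ is increasing, so $\psi(\lambda)d^2\ge\psi(\lambda d)$. Replacing $\lambda$ by $\lambda d$ reduces the claim to a Bernoulli loss. Since $e^{-\lambda-\psi(\lambda)}=1-\lambda$, the expectation is then

$$e^{2\lambda p}\big[(1-p)^2+2p(1-p)(1-\lambda)+p^2e^{-2\lambda}\big]=e^{2\lambda p}\big[1-2\lambda p+p^2(e^{-2\lambda}-1+2\lambda)\big].$$

The function $(e^{-y}-1+y)/y^2=\int_0^1(1-z)e^{-yz}dz$ is decreasing. Hence

$$p^2(e^{-2\lambda}-1+2\lambda)\le e^{-2\lambda p}-1+2\lambda p,$$

and the last bracket is at most $e^{-2\lambda p}$. ∎

## B Proof of Lemma 2

**Reduction to one summand.** Drop the index $j$ and write $\xi=c\zeta U-a\zeta^2(W-2\mathbb V)$. Define $\xi'$ in the same way from $(c',\omega',W')$. For bounded $f$,

$$F(f+\xi)=F(f)+\frac1nJ_\mu(\xi),\qquad J_\mu(\xi)=\frac1\eta\ln\mathbb E_\mu e^{\eta\xi},$$

where $d\mu/d\pi\propto e^{(f/n-wL-a\mathbb V)/s}$. Replace the summands one at a time by independent copies of $\xi'$, conditioning on the sum $f$ of the others. It suffices to prove that $\mathbb EJ_\mu(\xi)\le\mathbb EJ_\mu(\xi')$ for every fixed probability measure $\mu$.

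**Moments.** Let $\bar U$, $\bar W$, and $\bar\xi$ be the functions $U$, $W-2\mathbb V$, and $\xi$ minus their $\mu$-averages. Let $\langle\cdot\rangle$ denote expectation over the pair of examples, the weight, and $h\sim\mu$. Put

$$A_2=\langle\bar U^2\rangle,\qquad A_3=\langle\bar U^3\rangle,\qquad A_{11}=\langle\bar U\bar W\rangle.$$

Let $y_h,y_h'\in[-1,1]$ be the values of $L(h)-\ell_h$ on the two examples. Then

$$U=y+y',\qquad D=y'-y,\qquad T=y^2+y'^2,\qquad D^2-T=-2yy' .$$

Independence and centering give $\mathbb E[U(h)\,y_{h'}y'_{h'}]=0$ for all $h,h'$. Thus $A_{11}$ is the same for both choices of $W$.

Squaring is $2$-Lipschitz on $[-1,1]$. For either choice of $W$, this gives

$$\operatorname{Var}\big(W(h)-W(h')\big)\le8\,\mathbb E(y_h-y_{h'})^2=4\operatorname{Var}\big(U(h)-U(h')\big).$$

Integrating over $\mu\otimes\mu$ yields $\langle\bar W^2\rangle\le4A_2$. Also $|\bar U|\le4$, and $|\bar W|\le5/2$ because $W-2\mathbb V\in[-\frac12,2]$. With the Cauchy–Schwarz inequality we obtain

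$$|A_{11}|\le2A_2,\quad|A_3|\le4A_2,\quad|\langle\bar U^2\bar W\rangle|\le\tfrac52A_2,\quad|\langle\bar U\bar W^2\rangle|\le5A_2,\quad|\langle\bar W^3\rangle|\le10A_2 .$$

The moments $m_i=\mathbb E\zeta^i$ satisfy $m_2=m_3=1$ and $m_{i+2}=(m_{i+1}+m_i)/(1+\omega)$. Hence $m_4,m_5,m_6$ are positive and at most $2,3,5$, respectively. Expanding $\bar\xi=c\zeta\bar U-a\zeta^2\bar W$, and using $c\le5/4$ and $a\le1/20$, gives

$$\big|\langle\bar\xi^2\rangle-c^2A_2+2acA_{11}\big|\le8a^2A_2,\tag{13}$$

$$\big|\langle\bar\xi^3\rangle-c^3A_3\big|\le(15c^2a+45ca^2+50a^3)A_2\le27aA_2 .\tag{14}$$

In particular, $\langle\bar\xi^2\rangle\le(c^2+4ac+8a^2)A_2\le2A_2$.

**Taylor expansion.** From $\zeta^2\le\zeta+1$ we get $|\zeta|\le(1+\sqrt5)/2$. The oscillation of $\xi$ over $\mathcal H$ is therefore at most $4c|\zeta|+\frac52a\zeta^2\le\Omega:=8.5$.

Let $\Lambda(z)=\ln\mathbb E_\mu e^{z\xi}$. Then $\Lambda^{(4)}(z)=b_4-3b_2^2$, where $b_i$ are the central moments of $\xi$ under the measure proportional to $e^{z\xi}\mu$. Both $b_4$ and $3b_2^2$ lie in $[0,\Omega^2b_2]$. For $0\le z\le\eta$, this measure has density at most $e^{\eta\Omega}$ with respect to $\mu$. Therefore

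$$|\Lambda^{(4)}(z)|\le\Omega^2e^{\eta\Omega}\,\mathbb E_\mu\bar\xi^2 .$$

Since $\mathbb E\xi(h)=0$ for every $h$, Taylor's theorem and $\eta\le1/20$ give

$$\Big|\frac2\eta\mathbb EJ_\mu(\xi)-\langle\bar\xi^2\rangle-\frac\eta3\langle\bar\xi^3\rangle\Big|\le\frac{\eta^2\Omega^2e^{\eta\Omega}}{12}\cdot2A_2\le19\eta^2A_2 .\tag{15}$$

**Comparison.** The polynomial $q(c)=c^2A_2-2acA_{11}+\frac\eta3c^3A_3$ depends on neither $\omega$ nor $W$. By (13)–(15),

$$\Big|\frac2\eta\mathbb EJ_\mu(\xi)-q(c)\Big|\le(8a^2+9\eta a+19\eta^2)A_2\le24(\eta^2+a^2)A_2 .$$

The same estimate holds for $\xi'$ and $c'$. On $[1,5/4]$,

$$\frac{dq}{dc}\ge(2c-4a-4\eta c^2)A_2\ge1.6A_2 .$$

Thus $q(c')-q(c)\ge1.6\,\varepsilon A_2=48(\eta^2+a^2)A_2$, which covers both errors. ∎
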